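# THE NUMBER OF FORWARD SOLVES NEEDED FOR A CLASS OF INVERSE QP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inverse quadratic programming problem asks for the convex quadratic objective that is nearest to a given estimate, in the Frobenius norm, among those for which a prescribed feasible point is optimal. We determine how many forward problems a deterministic algorithm must solve, in the worst case, to compute this objective with error $\varepsilon$ relative to the size of the estimate. The constraints are accessed only through exact minimization of strictly convex quadratic functions over the cone of feasible directions. The number is $\Theta(\ln(1/\varepsilon))$ in general and $\Theta(\sqrt{\ln(1/\varepsilon)})$ when the estimated Hessian is positive semidefinite. The upper bounds involve neither the dimension nor any condition number, and need no constraint qualification. In particular, a smoothing Newton method returns an exactly feasible answer after at most $17\ln(1/\varepsilon)+70$ forward solves on every instance.

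*Mathematics subject classification:* 90C20, 90C22, 90C25, 90C60.

*Key words:* Inverse optimization, Quadratic programming, Smoothing Newton method, Oracle complexity, Lower bound.

## 1. Introduction

A forward optimization problem turns a model into a decision. An inverse problem starts from an observed decision and an estimate of the model, and seeks the smallest correction under which the decision is optimal. A basic question is how much harder the second task is than the first.

For linear programming, Zhang and Liu [12] and Ahuja and Orlin [1] showed that the inverse problem in the $\ell_1$ norm is again a linear program. For quadratic programming, convexity of the corrected objective is a semidefinite constraint, so the inverse problem leaves the class of the forward one. Zhang and Zhang [13] studied the convergence rate of an augmented Lagrangian method for it. Xiao and Zhang [10], whose paper is our starting point, gave a smoothing Newton method with an asymptotically quadratic rate when the active constraints are linearly independent. Such rates do not bound the work needed to reach a given accuracy.

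The forward problem is

$$\mathrm{QP}(G,c,A,b)\qquad \min\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax\ge b. \tag{1.1}$$

Let $x^0\in\mathbb R^n$ be feasible, let $A_0$ consist of the rows active at $x^0$, and put $T:=\{z: A_0z\ge0\}$. For $G\succeq0$, the point $x^0$ solves (1.1) exactly when $Gx^0+c$ lies in the dual cone $T^*$. Given an estimate $(G^0,c^0)\in\mathbb S^n\times\mathbb R^n$, the problem of [10, 13] is therefore

$$\mathrm{IQP}\qquad \min\ \tfrac12\|(G,c)-(G^0,c^0)\|^2\quad\text{s.t.}\quad G\succeq0,\quad Gx^0+c\in T^*, \tag{1.2}$$

where $\|(G,c)\|^2:=\|G\|_F^2+\|c\|^2$. Let $(G^*,c^*)$ be its solution and $R:=\|(G^0,c^0)\|$. An *$\varepsilon$-solution* is a pair within distance $\varepsilon R$ of $(G^*,c^*)$.

A *forward solve* takes $Q\succ0$ and $q\in\mathbb R^n$ and returns the exact solution of $\mathrm{QP}(Q,q,A_0,0)$, that is,

$$\operatorname{argmin}\{\tfrac12z^TQz+q^Tz: z\in T\}. \tag{1.3}$$

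We consider algorithms that know $x^0,G^0,c^0,\varepsilon$ and access $T$ only through adaptively chosen forward solves. Other computations are exact and are not counted.

**Theorem 1.1.** *There is an absolute constant $C$ for which the following statements hold.*

(i) *For every closed convex cone $T$, all $x^0,G^0,c^0$ and all $\varepsilon\in(0,1/2]$, a feasible $\varepsilon$-solution of (1.2) can be computed deterministically with at most $17\ln(1/\varepsilon)+70$ forward solves.*

(ii) *If in addition $G^0\succeq0$, then $C\sqrt{\ln(1/\varepsilon)}$ forward solves suffice.*

(iii) *Let $\varepsilon$ be sufficiently small. Every deterministic algorithm that always returns an $\varepsilon$-solution, feasible or not, needs $C^{-1}\ln(1/\varepsilon)$ forward solves on some instance with $n=O(\ln(1/\varepsilon))$. It needs $C^{-1}\sqrt{\ln(1/\varepsilon)}$ forward solves on some instance with $n=4$ and $G^0\succeq0$. In both cases $T$ is polyhedral.*

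Thus the best error that can be guaranteed deterministically after $k$ forward solves is $e^{-\Theta(k)}$ in general and $e^{-\Theta(k^2)}$ for convex estimates. No method in this model converges quadratically uniformly over the instances. Since $T$ may be any tangent cone, (i) and (ii) also cover forward problems with second-order cone or semidefinite constraints.

The lower bounds do not apply to methods that read $A_0$ directly, such as that of [10]. The hard instances depend on $\varepsilon$, and their $\|x^0\|$ grows as $\varepsilon\to0$.

The closest earlier bounds known to us come from general methods. Accelerated projected gradient steps [5] on the dual of (1.2) give a bound with a factor $1+\|x^0\|$ in front of the logarithm. The proximal path-following method of Tran-Dinh, Kyrillidis and Cevher [8] needs $O(\sqrt\nu\ln(\nu/\varepsilon))$ quadratic subproblems, where the barrier parameter $\nu$ equals $n$ for $\mathbb S^n_+$. Dai, Diao, Liu and Zhang [2] used self-concordance to bound a smoothing Newton method for symmetric cone programs by $O(\sqrt\nu\ln(1/\varepsilon))$ linear systems.

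Our proof of (i) uses the framework of [2, 6, 8]. The dimension disappears for the same reason that the Lorentz cone has a barrier with parameter two, and an explicit starting point removes the dependence on the data. For (ii) we borrow two known devices: searching over a Lagrange multiplier (see [9]), and bisecting on a logarithmic scale before a fast local phase [11]. Part (iii) is a resisting oracle argument in the sense of [4]. Lower bounds for projection-type oracles appear in [3, 14]; here the adversary must also resist a freely chosen metric $Q$ in every query.

We write $\Pi$ for the projection onto $\mathbb S^n_+$, $\bullet$ and $\circ$ for the Frobenius and Hadamard products, $\|\cdot\|_2$ for the spectral norm, and $\mathcal J$ for a Jacobian. For any set $S$, let $S^*:=\{y: y^Tz\ge0\ \forall z\in S\}$. A star on a norm denotes the dual norm. All constants in $O(\cdot)$ are absolute.

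Section 2 collects the tools. Sections 3, 4 and 5 prove parts (i), (ii) and (iii) of Theorem 1.1.

## 2. Preliminary

Let $T$ be a closed convex cone and write $x:=x^0$. If $R=0$, the solution is zero. If $x=0$, then $G^*=\Pi(G^0)$ and one forward solve gives $c^*$. We exclude these cases and put $e:=x/\|x\|$.

Call $(z,y)$ *complementary* if $z\in T$, $y\in T^*$ and $z^Ty=0$. A point $z$ solves (1.3) exactly when $(z,Qz+q)$ is complementary. Any two complementary pairs satisfy

$$(y-y')^T(z-z')\le0. \tag{2.1}$$

We use the dual problem of [13], with the sign of $z$ reversed. Define

$$\mathcal Bz:=\tfrac12(zx^T+xz^T),\qquad \bar G(z):=G^0+\mathcal Bz,$$

$$W(z):=(\Pi(\bar G(z)),\,c^0+z),\qquad F_0(z):=c^0+z+\Pi(\bar G(z))x .$$

Then $F_0$ is the gradient of the strongly convex function $\frac12\|W(z)\|^2$. Let $z^*$ minimize this function over $T$.

**Lemma 2.1.** *We have $W(z^*)=(G^*,c^*)$, and for all $z,z'$,*

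$$\|W(z)-W(z')\|^2\le(F_0(z)-F_0(z'))^T(z-z'). \tag{2.2}$$

*Every complementary pair $(z,y)$ satisfies $\|W(z)-W(z^*)\|\le\|F_0(z)-y\|$.*

*Proof.* The pair $(z^*,F_0(z^*))$ is complementary, so $W(z^*)$ is feasible. Moreover $W(z^*)-(G^0,c^0)=(S+\mathcal Bz^*,z^*)$ with $S:=\Pi(-\bar G(z^*))$. The inner product of this difference with a feasible $(G,c)$ is $S\bullet G+(z^*)^T(Gx+c)\ge0$, and it vanishes at $W(z^*)$. This proves optimality.

Inequality (2.2) is the firm nonexpansiveness of $\Pi$. For $z'=z^*$, (2.1) bounds its right side by $\|F_0(z)-y\|\,\|z-z^*\|$, and $\|z-z^*\|\le\|W(z)-W(z^*)\|$. □

**Lemma 2.2.** *Let $\Gamma,Y\succeq0$. In an orthonormal basis beginning with $e$, let $(t,w)$ be the first column of $\Gamma$, and let $\Gamma',Y'$ be the lower right blocks of order $n-1$. Suppose $\Gamma'\preceq Y'+\lambda I$ with $\lambda\ge0$. Then*

$$\mathcal C(\Gamma,Y):=\begin{bmatrix}t&w^T\\ w&Y'+\Pi(ww^T/t-Y')\end{bmatrix}$$

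*is positive semidefinite, maps $x$ to $\Gamma x$, and has its lower right block within Frobenius distance $\lambda$ of $Y'$. Here $ww^T/t:=0$ if $t=0$.*

*Proof.* If $t=0$, then $w=0$ and the claims are clear. Otherwise the first claim follows from the Schur complement, and the second is immediate. The matrix $ww^T/t-Y'$ has at most one positive eigenvalue. This eigenvalue is at most $\lambda$, because $ww^T/t\preceq\Gamma'$. □

For $\tau>0$ we smooth $\Pi$ as in [7, 10]:

$$P_\tau(M):=\tfrac12\big(M+(M^2+4\tau^2I)^{1/2}\big).$$

Then $P=P_\tau(M)$ satisfies $P-\tau^2P^{-1}=M$ and $0\preceq P-\Pi(M)\preceq\tau I$. Write the eigenvalues of $M$ as $2\tau\sinh\theta_i$. Those of $P$ are $p_i=\tau\exp\theta_i$, and in an eigenbasis of $M$,

$$\mathcal JP_\tau(M)D=\Omega\circ D,\qquad \Omega_{ij}=\frac{p_ip_j}{p_ip_j+\tau^2}=\frac1{1+\exp(-\theta_i-\theta_j)}. \tag{2.3}$$

The map $P_\tau$ is the gradient of the conjugate $\psi_\tau$ of $\frac12\|P\|_F^2-\tau^2\ln\det P$. Put

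$$\Psi_\tau(M,c):=\psi_\tau(M)+\tfrac12\|c\|^2,\qquad f_\tau(z):=\Psi_\tau(\bar G(z),c^0+z).$$

Standard self-concordance is preserved by conjugation, affine substitution and addition of convex quadratics [6, Chapter 2]. Hence the following standard fact [5, 6] applies to both $\Psi_\tau$ and $f_\tau$.

**Lemma 2.3.** *Let $\Psi/\tau^2$ be standard self-concordant with positive definite Hessian, and put $\|h\|_a^2:=\langle h,\nabla^2\Psi(a)h\rangle$. If $\|b-a\|_a\le r\tau$ with $r<1$, then*

$$(1-r)\|h\|_a\le\|h\|_b\le\frac{\|h\|_a}{1-r},\qquad \|\nabla\Psi(b)-\nabla\Psi(a)-\nabla^2\Psi(a)(b-a)\|_a^*\le\frac{\tau r^2}{1-r}.$$

The last lemma is needed only for the lower bounds.

**Lemma 2.4.** *Let $e_0$ be a unit vector and*

$$M=\begin{bmatrix}N&\eta e_0\gamma^T\\ \eta\gamma e_0^T&\operatorname{diag}(h_j)\end{bmatrix},\qquad N\preceq-\zeta I,\quad 0<\zeta\le h_j\le1,\quad\|\gamma\|\le1,\quad0<\eta\le\zeta/2 .$$

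*Put $k_j:=(h_jI-N)^{-1}e_0$ and extend $e_0$ by zeros. Then $\|\Pi(M)e_0-b\|=O(\eta^3\zeta^{-4})$, where*

$$b:=\Big(\eta^2\sum_j\gamma_j^2h_j(e_0^Tk_j)k_j,\ \ \eta\,(\gamma_jh_je_0^Tk_j)_j\Big).$$

*Proof.* We have $\Pi(M)=\frac1{2\pi\mathrm i}\oint\xi(\xi I-M)^{-1}d\xi$ around the rectangle with corners $\pm\mathrm i$ and $2\pm\mathrm i$. On this contour the resolvent at $\eta=0$ has norm at most $1/\zeta$. Expand the resolvent in a Neumann series in $\eta$. The residues at the $h_j$ of the terms of order at most two give $b$. The remainder is $O(\eta^3\zeta^{-4})$. □

## 3. Smoothing Newton Method

We smooth only the semidefinite constraint and leave $T$ to the forward solver. Let

$$F_\tau(z):=\nabla f_\tau(z)=c^0+z+P_\tau(\bar G(z))x .$$

In an eigenbasis of $\bar G(z)$, the local norm of $f_\tau$ is

$$\|h\|_{z,\tau}^2:=h^T\mathcal JF_\tau(z)h=\|h\|^2+\sum_{i,j}\Omega_{ij}(\mathcal Bh)_{ij}^2 .$$

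The first proposition shows that the effect of changing $\tau$ is bounded independently of $n$.

**Proposition 3.1.** *For $0<s\le\tau$ and all $z,h$,*

$$\frac s\tau\|h\|_{z,\tau}\le\|h\|_{z,s}\le\sqrt2\,\|h\|_{z,\tau},\qquad \|F_s(z)-F_\tau(z)\|_{z,s}^*\le\frac{\tau^2-s^2}s .$$

*Proof.* Since $d\theta_i/d\ln\tau=-\tanh\theta_i$, (2.3) gives $|d\ln\Omega_{ij}/d\ln\tau|\le2$. This proves the first inequality.

The divided difference $\Omega_{ij}$ is the mean of $\frac12(1+\lambda/\sqrt{\lambda^2+4\tau^2})$ over $\lambda$ between two eigenvalues. When $\tau$ decreases, this function decreases for $\lambda<0$ and stays in $[\frac12,1]$ for $\lambda\ge0$. This proves the second inequality.

The matrix $N:=\partial_\tau P_\tau(\bar G(z))$ has eigenvalues $N_i=1/\cosh\theta_i$. From

$$4\cosh\theta_i\cosh\theta_j\ge1+\exp(-\theta_i-\theta_j)$$

we get $N_iN_j\le4\Omega_{ij}$. Any vectors $a,b$ satisfy $|a^Tb|\le\|\frac12(ab^T+ba^T)\|_F$. Therefore

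$$|h^T\partial_\tau F_\tau(z)|=|h^TNx|\le\|N^{1/2}(\mathcal Bh)N^{1/2}\|_F\le2\|h\|_{z,\tau}\le\frac{2\tau}s\|h\|_{z,s}.$$

Integration in $\tau$ gives the last inequality. □

Next we solve the smoothed problem with zero estimate exactly.

**Proposition 3.2.** *One forward solve gives a point $\hat z$ such that $(\hat z,\ \hat z+P_1(\mathcal B\hat z)x)$ is complementary.*

*Proof.* Let $v$ solve (1.3) with $Q=I$ and $q=x$, and put $\rho:=\|x\|$. Then $(v,x+v)$ is complementary, so $v^Tx=-\|v\|^2$ and $\|v\|\le\rho$. If $v=0$, take $\hat z=0$. Otherwise choose $\kappa\in(0,\frac12)$ with

$$(2+\kappa\rho^2)(1-2\kappa)=\kappa\|v\|^2 .$$

Put $a:=2+\kappa\rho^2$ and $b:=\kappa\rho\|v\|<a$. Choose $s>0$ so that the numbers $p_\pm:=s(a\pm b)/2$ have product $\kappa/(1-\kappa)$, and set $\hat z:=sv$.

With $u_\pm:=\|v\|x\pm\rho v$, direct calculation gives

$$(\mathcal B\hat z)u_\pm=\tfrac s2(-\|v\|^2\pm\rho\|v\|)u_\pm=(p_\pm-1/p_\pm)u_\pm .$$

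Hence $P_1(\mathcal B\hat z)u_\pm=p_\pm u_\pm$. Since $x=(u_++u_-)/(2\|v\|)$, we obtain $\hat z+P_1(\mathcal B\hat z)x=\frac{sa}2(x+v)$. □

**Algorithm 3.1.**

*Step 1.* Set $\tau_0:=5R$, $z^0:=\tau_0\hat z$ and $k:=0$.

*Step 2.* By one forward solve compute

$$z^{k+1}:=\operatorname{argmin}\big\{F_{\tau_k}(z^k)^T(z-z^k)+\tfrac12\|z-z^k\|^2_{z^k,\tau_k}: z\in T\big\}.$$

*Step 3.* If $10\tau_k>\varepsilon R$, set $\tau_{k+1}:=\sqrt{8/9}\,\tau_k$ and $k:=k+1$, and return to Step 2.

*Step 4.* With $M:=\bar G(z^k)$ and $\Gamma:=P_{\tau_k}(M)+\mathcal JP_{\tau_k}(M)\mathcal B(z^{k+1}-z^k)$, output

$$(G,c):=\big(\mathcal C(\Gamma,\Pi(M)),\ c^0+z^{k+1}\big).$$

Besides the forward solve, an iteration needs one spectral decomposition and $O(n^3)$ arithmetic operations. Indeed, in an eigenbasis, $\mathcal JF_\tau=I+\frac12\operatorname{diag}(\Omega(x\circ x))+\frac12\Omega\circ xx^T$.

**Theorem 3.1.** *For $0<\varepsilon\le1/2$, Algorithm 3.1 returns a feasible $\varepsilon$-solution after at most $17\ln(1/\varepsilon)+70$ forward solves.*

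*Proof.* For the analysis, continue the iteration indefinitely. Put $d^k:=z^{k+1}-z^k$ and

$$y^0:=z^0+P_{\tau_0}(\mathcal Bz^0)x,\qquad y^{k+1}:=F_{\tau_k}(z^k)+\mathcal JF_{\tau_k}(z^k)d^k .$$

All pairs $(z^k,y^k)$ are complementary. We claim that

$$\|F_{\tau_k}(z^k)-y^k\|^*_{z^k,\tau_k}\le\tau_k/4. \tag{3.1}$$

For $k=0$, apply Lemma 2.3 to $\Psi_{\tau_0}$ with $a=(\bar G(z^0),c^0+z^0)$ and $b=(\mathcal Bz^0,z^0)$. The Hessian is at most the identity, so $r=1/5$ is admissible, and $\|\nabla\Psi_{\tau_0}(b)-\nabla\Psi_{\tau_0}(a)\|_a^*\le\tau_0/4$. Testing against the directions $(\mathcal Bh,h)$ gives (3.1).

Assume (3.1) for $k$, and write $\tau:=\tau_k$, $s:=\tau_{k+1}$. By (2.1),

$$\|d^k\|^2_{z^k,\tau}\le-(F_\tau(z^k)-y^k)^Td^k,$$

so $\|d^k\|_{z^k,\tau}\le\tau/4$. Lemma 2.3 gives $\|F_\tau(z^{k+1})-y^{k+1}\|^*_{z^{k+1},\tau}\le\tau/9$. By Proposition 3.1,

$$\|F_s(z^{k+1})-y^{k+1}\|^*_{z^{k+1},s}\le\frac{\tau^2}{9s}+\frac{\tau^2-s^2}s=\frac s4,$$

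which proves the claim.

The Jacobians are bounded by $1+\|x\|^2$, so (3.1) implies $F_0(z^k)-y^k\to0$. By Lemma 2.1, $W(z^k)\to(G^*,c^*)$. Next, (2.2), Proposition 3.1 and Lemma 2.3 yield

$$\|W(z^{k+1})-W(z^k)\|^2\le\lim_{s\downarrow0}\int_0^1\|d^k\|^2_{z^k+td^k,s}\,dt\le2\int_0^1\frac{(\tau_k/4)^2}{(1-t/4)^2}\,dt=\frac{\tau_k^2}6 .$$

Summing a geometric series, we get $\|W(z^k)-(G^*,c^*)\|\le7.2\,\tau_k$.

Now consider Step 4, with $\tau:=\tau_k$ and $P:=P_\tau(M)$. By (2.3),

$$\|\Gamma-P\|_F\le\tau/4,\qquad\|P^{-1/2}(\Gamma-P)P^{-1/2}\|_F^2\le\tau^{-2}\sum_{i,j}\Omega_{ij}(\mathcal Bd^k)_{ij}^2\le\tfrac1{16}.$$

Hence $\Gamma\succ0$ and $\|\Gamma-\Pi(M)\|_2\le5\tau/4$. Lemma 2.2 shows that $G\succeq0$, that $Gx+c=y^{k+1}\in T^*$, and that

$$\|(G,c)-W(z^k)\|^2\le3(5\tau/4)^2+(\tau/4)^2<(2.2\,\tau)^2 .$$

The error is therefore at most $10\tau\le\varepsilon R$. Since $2/\ln(9/8)<17$, the final index is at most $\lceil17\ln(50/\varepsilon)\rceil$. The number of forward solves is $k+2$. □

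## 4. Positive Semidefinite Estimates

In this section $G^0\succeq0$, and by homogeneity $R=1$. The problem then has essentially one nonlinear constraint. Locating its multiplier within a factor $1+\delta$ costs about $\ln(1/\delta)$ forward solves, and afterwards each step reduces the error by the factor $\delta$. Balancing these two costs produces the square root.

In an orthonormal basis beginning with $e$, write

$$G^0=\begin{bmatrix}t^0&(w^0)^T\\ w^0&H\end{bmatrix},\qquad \Gamma(X):=\begin{bmatrix}t&w^T\\ w&H+\lambda I\end{bmatrix}\quad\text{for }X=(t,w,\lambda).$$

Let $c(X)$ be the point nearest to $c^0$ with $\Gamma(X)x+c(X)\in T^*$. Then

$$\tfrac12\|c(X)-c^0\|^2=\max_{z\in T}\big\{-z^T(c^0+\Gamma(X)x)-\tfrac12\|z\|^2\big\}, \tag{4.1}$$

and the maximizer is $c(X)-c^0$. Define

$$J(X):=\tfrac12(t-t^0)^2+\|w-w^0\|^2+\tfrac12\lambda^2+\tfrac12\|c(X)-c^0\|^2,$$

$$\mathcal F:=\{X:\lambda\ge0,\ \Gamma(X)\succeq0\}.$$

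The function $J$ is strongly convex with modulus one. For $\lambda>0$, membership in $\mathcal F$ means

$$g(X):=w^T(H+\lambda I)^{-1}w-t\le0 .$$

Let $X^*=(t^*,w^*,\lambda^*)$ minimize $J$ on $\mathcal F$, put $J^*:=J(X^*)$, and call $J(X)-J^*$ the *gap* of $X$.

By Lemma 2.2, each $X\in\mathcal F$ gives a feasible pair $(\mathcal C(\Gamma(X),G^0),c(X))$ of (1.2) with objective at most $J(X)$. Conversely, let $(G,c)$ be feasible. Take $(t,w)=Ge$, and let $\lambda$ be the Frobenius distance from the lower right block of $G$ to $H$. This gives $X\in\mathcal F$ with $J(X)$ at most the objective of $(G,c)$.

Thus $J^*$ is the optimal value of (1.2). In particular $J^*\le\frac12$ and $\lambda^*\le1$. By strong convexity of (1.2), it suffices to find $X\in\mathcal F$ with gap at most $\varepsilon^2/2$.

Let $V(\mu):=\min\{J(X):X\in\mathcal F,\ \lambda=\mu\}$. Increasing $\lambda$ preserves feasibility, and $V$ is strongly convex with minimizer $\lambda^*$. Hence

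$$V(\mu)\le J^*+\tfrac12\mu^2\quad\text{if }\mu\ge\lambda^*, \tag{4.2}$$

$$V(\mu')\ge V(\mu)+\tfrac12(\mu'-\mu)^2\quad\text{if }\mu\text{ lies between }\lambda^*\text{ and }\mu'. \tag{4.3}$$

**Proposition 4.1.** (a) *The sum of $J$ and a convex quadratic function can be minimized subject to at most two linear inequalities with $O(1)$ forward solves.*

(b) *Let $P:=P_1(\mathcal B\hat z)$ and $\sigma:=1/(e^TP^{-1}e)$. There is a point $X_0$ with $\lambda=2$, $J(X_0)=O(1)$ and $g(X_0)\le-\sigma$. Moreover $-g(X)\le O(\sigma)(1+J(X))$ whenever $\lambda>0$.*

*Proof.* (a) By enumerating the active sets, it suffices to minimize over an affine subspace. Insert (4.1). The resulting saddle function is strongly convex in $X$ and strongly concave in $z$. Eliminating $X$ leaves a problem of the form (1.3), whose solution determines the minimizer and the minimum.

(b) Let $L$ be the orthogonal projector onto $\operatorname{span}\{x,\hat z\}$. The matrix $P$ commutes with $L$ and is the identity on its kernel, so $\mathcal B\hat z=PL-P^{-1}L$. The equation $\hat z^T(\hat z+Px)=0$ becomes

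$$\|\hat z\|^2+\|PL\|_F^2=\operatorname{rank}L\le2 .$$

Take $X_0:=(Pe,2)$. Then $\Gamma(X_0)\succeq P\succeq\sigma ee^T$, so $g(X_0)\le-\sigma$. Since $Px+\hat z\in T^*$, we also have $J(X_0)=O(1)$.

If $g(X)<0$, then $\Gamma(X)\succeq|g(X)|ee^T$, and therefore

$$0\le\hat z^T(\Gamma(X)x+c(X))\le2\|\Gamma(X)\|_2-|g(X)|/\sigma+2\|c(X)\| .$$

Both norms on the right are $O(1+J(X))$. □

**Proposition 4.2.** *Let $0<\mu\le2$ and $0<2\Delta\le E\le11$. Suppose we are given $\bar X=(\bar t,\bar w,\bar\lambda)\in\mathcal F$ with $\bar\lambda\ge\mu$ and gap at most $E$. Then*

$$O\Big(\sqrt{\ln(E/\Delta)}+\ln\ln\frac{100}{\mu\Delta}\Big)$$

*forward solves give a point $X'\in\mathcal F$ with $\lambda'\ge\mu$ and $J(X')\le V(\mu)+\Delta$. If $\mu\le\lambda^*$, the gap of $X'$ is also at most $(1-\mu/\lambda^*)E+\Delta$.*

*Proof.* We first replace $g$ by a quadratic function. Put $\bar p:=(H+\bar\lambda I)^{-1}\bar w$ and define the affine maps

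$$\ell(X):=2\bar p^Tw-\bar p^T(H+\lambda I)\bar p-t,\qquad r(X):=w-(H+\lambda I)\bar p .$$

Then $g=\ell+r^T(H+\lambda I)^{-1}r$ and $r(\bar X)=0$. The convex quadratic function

$$\tilde g:=\ell+r^T(H+\mu I)^{-1}r$$

satisfies $\tilde g\ge g$ for $\lambda\ge\mu$, with equality at $\bar X$ and for $\lambda=\mu$. Let $\tilde X$ and $\tilde J$ be the solution and value of

$$\min\{J(X):\tilde g(X)\le0,\ \lambda\ge\mu\}. \tag{4.4}$$

The feasible set of (4.4) lies in $\mathcal F$ and contains $\bar X$, and $J^*\le\tilde J\le V(\mu)$.

For $\lambda\ge\mu$ and $\kappa:=\mu/\lambda$, we have $\kappa(H+\mu I)^{-1}\preceq(H+\lambda I)^{-1}$. Hence

$$\tilde g(\bar X+\kappa(X-\bar X))\le\kappa g(X). \tag{4.5}$$

If $\mu\le\lambda^*$, taking $X=X^*$ gives $\tilde J-J^*\le(1-\mu/\lambda^*)E$. It remains to find a feasible point of (4.4) with value at most $\tilde J+\Delta$.

Taking $X=X_0$ in (4.5) gives a point with $\tilde g\le-\mu\sigma/2$ and $J=O(1)$. So the quadratic constraint has a multiplier $\alpha^*\le\alpha_{\max}:=C_0/(\mu\sigma)$, where $C_0$ is a large absolute constant. For $\alpha\ge0$, let $X(\alpha)$ minimize $J+\alpha\tilde g$ over $\lambda\ge\mu$. It costs $O(1)$ forward solves and satisfies

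$$J(X(\alpha))+\alpha\tilde g(X(\alpha))\le\tilde J,\qquad(\alpha-\alpha^*)\big(\tilde g(X(\alpha))-\tilde g(\tilde X)\big)\le0. \tag{4.6}$$

First try $\alpha_{\min}:=\Delta/(C_0\sigma)$. If $X=X(\alpha_{\min})$ has $\tilde g(X)\le0$, then (4.6) and Proposition 4.1(b) give

$$J(X)-\tilde J\le O(\Delta/C_0)(1+J(X)).$$

Since $\tilde J\le12$, this implies $J(X)-\tilde J\le\Delta$ for large $C_0$, and we are done.

Otherwise $\alpha^*\ge\alpha_{\min}$ and $\tilde g(\tilde X)=0$. By (4.6), a trial value with $\tilde g(X(\alpha))=0$ solves (4.4), and any other trial value tells on which side $\alpha^*$ lies. Put $\delta:=\exp(-\sqrt{\ln(E/\Delta)})$. Within the stated number of solves, bisection on $\ln\alpha$ either solves (4.4) or finds

$$\alpha_-\le\alpha^*\le\alpha_+\le(1+\delta)\alpha_-,\qquad\tilde g(X(\alpha_-))>0>\tilde g(X(\alpha_+)).$$

Now let $Y$ be feasible for (4.4). Write $\tilde g=\ell_Y+q_Y$, where $\ell_Y$ is the linearization at $Y$ and $q_Y(X)\ge0$ is a quadratic form in $X-Y$. Since $\tilde X$ minimizes $J+\alpha^*\tilde g$ over $\lambda\ge\mu$,

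$$J(Y)-\tilde J\ge\alpha^*q_Y(\tilde X).$$

Let $Z$ minimize

$$\Theta:=J+\max\{\alpha_-\ell_Y,\alpha_+\ell_Y\}+\alpha_+q_Y$$

over $\lambda\ge\mu$. Treating the two signs of $\ell_Y$ separately, this takes $O(1)$ forward solves. Because $\ell_Y(\tilde X)=-q_Y(\tilde X)$, both choices of sign satisfy

$$J(Z)+\alpha_\pm\tilde g(Z)\le\Theta(\tilde X)=\tilde J+(\alpha_+-\alpha_-)q_Y(\tilde X)\le\tilde J+\delta(J(Y)-\tilde J). \tag{4.7}$$

Form a convex combination $Y^+$ of $Z$ with $X(\alpha_+)$ if $\tilde g(Z)\ge0$, and with $X(\alpha_-)$ otherwise. Choose the weights so that the two values of $\tilde g$ average to zero. By convexity, (4.6) and (4.7), $Y^+$ is feasible for (4.4) and

$$J(Y^+)-\tilde J\le\delta(J(Y)-\tilde J).$$

Starting from $\bar X$, $\lceil\sqrt{\ln(E/\Delta)}\rceil$ such steps suffice. □

The following algorithm first finds the order of magnitude of $\lambda^*$ and then refines it. Before each use of Proposition 4.2, the last coordinate of its input point is raised to the parameter $\mu$ of that call if it is smaller.

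**Algorithm 4.1.**

*Step 1.* Compute $\sigma$. Let $K$ be the least integer with $9\cdot4^{-K}\le\varepsilon^2/2$. Set $X:=0$, $i:=0$ and $k:=K+1$.

*Step 2.* While $k>i+1$, do the following. Put $j:=\lfloor(i+k)/2\rfloor$. Apply Proposition 4.2 to $X$ with $E=11\cdot4^{-i}$ and $\Delta=4^{-j-1}$, once for $\mu=2^{-j}$ and once for $\mu=4\cdot2^{-j}$. Let $X'$ be the result with the smaller $J$. If $\lambda'>2\cdot2^{-j}$, set $k:=j$. Otherwise set $i:=j$ and $X:=X'$.

*Step 3.* If $i=K$, go to Step 5. Otherwise put $\nu:=2^{-k}$ and $E:=37\nu^2$. While $E>\nu^2/72$, update $X$ by Proposition 4.2 with $\mu=\nu$ and $\Delta=E/16$, and set $E:=15E/16$.

*Step 4.* While $E>\varepsilon^2/2$, put $\vartheta:=\sqrt{2E}/\nu$, update $X=(t,w,\lambda)$ by Proposition 4.2 with $\mu=\lambda-\sqrt{2E}$ and $\Delta=\vartheta E$, and set $E:=3\vartheta E$.

*Step 5.* Output $(\mathcal C(\Gamma(X),G^0),c(X))$.

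**Theorem 4.1.** *If $G^0\succeq0$ and $0<\varepsilon\le1/2$, Algorithm 4.1 returns a feasible $\varepsilon$-solution after $O(\sqrt{\ln(1/\varepsilon)})$ forward solves.*

*Proof.* Step 2 maintains three properties, all true initially:

- $\lambda^*\le4\cdot2^{-i}$;
- the gap of $X$ is at most $9\cdot4^{-i}$;
- $\lambda^*\ge2^{-k}$, unless $k=K+1$.

To see this, let $\mu:=2^{-j}$. Raising $\lambda$ adds at most $8\mu^2\le2\cdot4^{-i}$ to the gap, so both calls are valid, and

$$J(X')\le\min\{V(\mu),V(4\mu)\}+\mu^2/4 .$$

If $\lambda'>2\mu$, then (4.3) excludes $\lambda^*\le\mu$. If $\lambda'\le2\mu$, then (4.3) excludes $\lambda^*\ge4\mu$, and (4.2) bounds the gap of $X'$ by $9\mu^2$. So the three properties persist.

A pass costs $O(\sqrt{k-i}+\ln K)$ solves and multiplies $k-i$ by at most $2/3$. Hence Step 2 costs $O(\sqrt K+\ln^2K)$ solves.

If it ends with $i=K$, the gap is small enough. Otherwise $\nu\le\lambda^*\le8\nu$, and the gap is at most $37\nu^2$ after $\lambda$ is raised to $\nu$. Since $1-\nu/\lambda^*\le7/8$, the number $E$ bounds the gap throughout Step 3. This step has $O(1)$ passes and costs $O(\ln K)$ solves.

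In Step 4 we have $\vartheta\le1/6$ and $|\lambda-\lambda^*|\le\sqrt{2E}$. Thus $(1-2\vartheta)\lambda^*\le\mu\le\lambda^*$, and the new gap is at most $3\vartheta E$. Each pass replaces $3\vartheta$ by $(3\vartheta)^{3/2}$ and costs $O(\sqrt{\ln(1/\vartheta)}+\ln K)$ solves. Since $\vartheta>\varepsilon$ in every pass, Step 4 also costs $O(\sqrt K+\ln^2K)$ solves. Finally, $\ln^2K=O(\sqrt K)$ and $K=O(\ln(1/\varepsilon))$. □

## 5. Lower Bounds

We first construct an adversary for a general convex function, and then realize two particular functions by inverse QP problems. The idea is that the Bregman distance of a quadratic function is symmetric. Where the Bregman distance of the true objective is asymmetric, no single query can fit all of ten suitably chosen candidate solutions.

Let $\varphi$ be convex and differentiable on an open convex subset of $\mathbb R^m$, and put

$$D(u,u'):=\varphi(u)-\varphi(u')-\nabla\varphi(u')^T(u-u').$$

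A *cell* $a$ consists of a center $u^a$, a number $s_a$, an inner product norm $\|\cdot\|_a$ and a radius $\rho_a>0$. With $p^a:=-\nabla\varphi(u^a)$, define subsets of $\mathbb R^{m+2}$ by

$$Z_a(k):=\{(1,u,s):\ \|u-u^a\|_a\le k\rho_a,\ \ |s-s_a-(p^a)^T(u-u^a)|\le k^2\rho_a^2\},$$

$$Y_a(k):=\{(\beta,-p,1):\ \|p-p^a\|_a^*\le k\rho_a,\ \ |\beta+s_a-p^Tu^a|\le k^2\rho_a^2\}.$$

The single points of $Z_a(0)$ and $Y_a(0)$ are orthogonal. We call them the *central pair* of $a$.

Fix an absolute constant $C_*\ge10$, large enough for the proofs below.

**Definition 5.1.** *A splitting of a cell $o$ consists of points $u^1,u^2,u^3$, an inner product norm $\|\cdot\|_\diamond$ and numbers $r,\delta>0$ with the following properties, where $p^i:=-\nabla\varphi(u^i)$.*

(S1) *$\|u^i-u^o\|_\diamond\le10^3r$ and $\|p^i-p^o\|_\diamond^*\le10^3r$.*

(S2) *$r\le\delta^2\rho_o/2$. Also, $\|u-u^i\|_\diamond\le5\delta r$ implies $\|u-u^o\|_o\le\rho_o$, and $\|p-p^i\|^*_\diamond\le5\delta r$ implies $\|p-p^o\|_o^*\le\rho_o$.*

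(S3) *$|A_{12}+A_{23}+A_{31}|\ge C_*\delta r^2$, where $A_{ij}:=D(u^i,u^j)-D(u^j,u^i)$.*

By (S1) and convexity, all Bregman distances among $u^o,u^1,u^2,u^3$ are $O(r^2)$. Hence (S3) forces $\delta=O(1/C_*)$, so $\delta$ is as small as we need.

Put $H:=\delta^{-2}$. The ten *children* of $o$ are indexed by the pairs

$$(i,\ell)=(1,0),\ (2,0),\ (3,0),\ (1,1),\ (1,\pm H),\ (1,\pm H^2),\ (1,\pm2H^2).$$

The child $a=(i,\ell)$ has center $u^i$, norm $\|\cdot\|_\diamond$, radius $\delta r$, *height* $\ell_a:=\ell$, and

$$s_a:=s_o+\varphi(u^o)-\varphi(u^i)+\ell r^2 .$$

**Lemma 5.1.** *For children $a,b$ of $o$, we have $Z_a(5)\subset Z_o(1)$ and $Y_a(5)\subset Y_o(1)$. Moreover,*

$$z^Ty/r^2=\ell_a-\ell_b-D(u^a,u^b)/r^2+O(\delta)\qquad\text{for }z\in Z_a(5),\ y\in Y_b(5). \tag{5.1}$$

*Proof.* The conditions on $u$ and $p$ follow from (S2). For points of $Z_a(5)$ and $Y_a(5)$, up to errors of at most $25\delta^2r^2$,

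$$s-s_o-(p^o)^T(u-u^o)=\ell_ar^2-D(u^a,u^o)+(p^a-p^o)^T(u-u^a),$$

$$\beta+s_o-p^Tu^o=-\ell_ar^2-D(u^o,u^a)+(p-p^a)^T(u^a-u^o).$$

Both left sides are thus at most $(2H^2+O(1))r^2\le4H^2r^2\le\rho_o^2$ in absolute value. For $z\in Z_a(5)$ and $y\in Y_b(5)$, up to an error of at most $50\delta^2r^2$,

$$z^Ty=(\ell_a-\ell_b)r^2-D(u^a,u^b)+(p^a-p)^T(u-u^a)-(p-p^b)^T(u^a-u^b).$$

The last two terms are $O(\delta r^2)$. □

A *transcript* is a finite family of pairs $(z^l,y^l)$ of vectors in $\mathbb R^{m+2}$ with $(z^l)^Ty^l=0$ and $(z^l)^Ty^{l'}\ge0$ for all $l,l'$. It is *compatible* with a cell $a$ if all $z^l\in Y_a(1)^*$ and all $y^l\in Z_a(1)^*$.

**Lemma 5.2.** *Let a transcript be compatible with $o$, let $a$ be a child of $o$, and let $Q\succ0$ and $q$ be given. The transcript can be extended by a pair $(z,y)$ with $y=Qz+q$ so that either the extension is compatible with $a$, or*

$$z=t\tilde z,\quad y=\sigma\tilde y,\qquad\tilde z\in Z_a(5),\quad\tilde y\in Y_a(5),\quad t,\sigma\ge0,\quad t+\sigma>0. \tag{5.2}$$

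*Proof.* We have the identity

$$s+\beta-p^Tu=[s-s_a-(p^a)^T(u-u^a)]+[\beta+s_a-p^Tu^a]-(p-p^a)^T(u-u^a).$$

So, after linear changes of $z$ and $y$ that preserve $z^Ty$ up to a positive factor, we may assume $u^a=p^a=0$, $s_a=0$, $\rho_a=1$ and $\|\cdot\|_a=\|\cdot\|$. Put

$$Z':=\{(1,u,\tfrac12\|u\|^2):\|u\|\le5\},\qquad Y':=\{(\tfrac12\|p\|^2,-p,1):\|p\|\le5\}.$$

These sets lie in $Z_a(5)$ and $Y_a(5)$, and $Z'\subset(Y')^*$. By Lemma 5.1, the cone $K:=(Y'\cup\{y^l\}_l)^*$ contains $Z'$ and all $z^l$. Let $(z,y)$ be the complementary pair produced by the forward solve over $K$. It extends the transcript, and $z\in(Y')^*$, $y\in(Z')^*$.

Write $z=(t,u,s)$ and $y=(\beta,-p,\sigma)$, and suppose that the extension is not compatible with $a$. By symmetry we may assume $z\notin Y_a(1)^*$, that is, $s<|t|+\|u\|$. Testing $z$ against $Y'$ with a vector of length two gives $s\ge2\|u\|-2t$. Hence $t>0$, and we rescale $z$ to $t=1$. Then $\|u\|<3$. Testing with the vector $u$ itself shows

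$$0\le s-\tfrac12\|u\|^2\le\tfrac32,$$

so $z\in Z_a(5)$.

The function $\chi(v):=\beta-p^Tv+\frac\sigma2\|v\|^2$ is nonnegative for $\|v\|\le5$, and $z^Ty=0$ reads

$$\chi(u)+\sigma(s-\tfrac12\|u\|^2)=0 .$$

If $\sigma<0$, this gives $\chi(u)\le\frac32|\sigma|$. But averaging $\chi(u\pm v)$ with $\|v\|=2$ gives $\chi(u)\ge2|\sigma|$, a contradiction. Thus $\sigma\ge0$, $\chi(u)=0$ and $\nabla\chi(u)=0$. Consequently $y=\sigma(\frac12\|u\|^2,-u,1)$, which proves (5.2). □

**Proposition 5.1.** *Let a transcript be compatible with a cell $o$ that has a splitting. For every $Q\succ0$ and $q$, it has an extension by a pair $(z,Qz+q)$ that is compatible with some child of $o$.*

*Proof.* Suppose not. Then Lemma 5.2 gives, for every child $a$, a pair $z^a=t_a\tilde z^a$, $y^a=\sigma_a\tilde y^a$ as in (5.2), with $y^a=Qz^a+q$ and $(z^a)^Ty^a=0$. Put $S_{ab}:=(\tilde z^a)^T\tilde y^b/r^2$.

Let $\ell_a-\ell_b\ge H-1$. By (5.1), both $S_{ab}$ and $-S_{ba}$ equal $(\ell_a-\ell_b)(1+O(\delta^2))$. We have $z^a\ne z^b$. Otherwise also $y^a=y^b$, so $\tilde z^a=\tilde z^b$ or $\tilde y^a=\tilde y^b$, and then $S_{ab}=O(\delta)$. Therefore

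$$r^2(t_a\sigma_bS_{ab}+t_b\sigma_aS_{ba})=-(z^a-z^b)^TQ(z^a-z^b)<0 .$$

This forces $t_b\sigma_a>0$. Using the children of heights $\pm2H^2$, we see that the other eight have $t_a,\sigma_a>0$. Among these eight, the ratios $\kappa_a:=t_a/\sigma_a$ satisfy

$$\kappa_a\le(1+O(\delta^2))\kappa_b\qquad\text{if }\ell_a-\ell_b\ge H-1. \tag{5.3}$$

Put $\omega_{ab}:=\kappa_aS_{ab}-\kappa_bS_{ba}$. Symmetry of $Q$ gives $r^2\sigma_a\sigma_b\omega_{ab}=q^Tz^a-q^Tz^b$. So any four of the eight children, labelled $1,2,3,4$, satisfy the Pfaffian identity

$$\omega_{12}\omega_{34}-\omega_{13}\omega_{24}+\omega_{14}\omega_{23}=0. \tag{5.4}$$

First take the heights $-H^2,-H,H,H^2$, in this order. Here $\omega_{ab}=(\kappa_a+\kappa_b)(\ell_a-\ell_b)(1+O(\delta^2))$. Dividing (5.4) by $H^4\kappa_1\kappa_2$ and using (5.3), we obtain

$$(1-\kappa_4/\kappa_1)(1-\kappa_3/\kappa_2)=O(\delta^2).$$

By (5.3), the second factor is at least $-O(\delta^2)$, and the first is at least the second minus $O(\delta^2)$. Hence $\kappa_3/\kappa_2=1+O(\delta)$. Denote this $\kappa_2$ by $\kappa$.

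By (5.3) again, the children $(1,0),(2,0),(3,0),(1,1)$ all have ratio $\kappa(1+O(\delta))$. For two of them, $a=(i,\ell_a)$ and $b=(j,\ell_b)$, (5.1) gives

$$\omega_{ab}/\kappa=2(\ell_a-\ell_b)-A_{ij}/r^2+O(\delta).$$

For these four children, (5.4) becomes $2(A_{12}+A_{23}+A_{31})/r^2=O(\delta)$. This contradicts (S3) when $C_*$ is large. □

We now pass to inverse QP problems. Suppose that, starting from a root cell of depth zero, every cell of depth less than $L$ has been given a splitting. Let

$$M(u)=M^0+e_0(Uu)^T+(Uu)e_0^T\in\mathbb S^d,$$

where $e_0$ is the first unit vector and $U\in\mathbb R^{d\times m}$ is injective. Assume the following at the center $u$ of every cell of depth $L$, with fixed $\eta$ and $\zeta$.

(E) $M(u)$ has the form in Lemma 2.4, and its vector $b=b(u)$ satisfies $2U^Tb=\eta^2\nabla\varphi(u)$. The norms $\|M^0\|_F$ and $\|Uu\|$, and those of the central pair, are $O(1)$.

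Extend $\mathbb R^d$ by two unit vectors $e',e''$, so that $n=d+2$, and set

$$x^0:=2\eta^{-3/2}e_0,\qquad c^0:=-e'+\eta^{-3}e'',$$

$$G^0:=M^0-\eta^{-3/2}(e_0e'^T+e'e_0^T)+\eta^{-3}e'e'^T. \tag{5.5}$$

Then $R=O(\eta^{-3})$.

**Proposition 5.2.** *Assume (E), and let a deterministic algorithm use fewer than $L$ forward solves on the data (5.5). There are a cell $o$ of depth $L-1$ and polyhedral cones $T_a$, one for each child $a$ of $o$, on all of which the algorithm gives the same output. The solution for $T_a$ satisfies*

$$\|G^*e_0-b(u^a)\|=O(\zeta^{-4}\eta^{3/2}).$$

*Proof.* Define the injective linear map $\Lambda(t,u,s):=te'+\eta^{3/2}Uu+\eta^5se''$. Start at the root with the empty transcript. For a query $(Q,q)$, apply Proposition 5.1 to $(\Lambda^TQ\Lambda,\Lambda^Tq)$, return $\Lambda z$, and move to the child obtained. Adding dummy queries if necessary, we reach a cell $o$ of depth $L-1$.

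Let $a$ be a child of $o$, with central pair $(1,u,s)$, $(\beta,\nabla\varphi(u),1)$. Let $K_a$ be the cone generated by $(1,u,s)$ and all $z^l$. By compatibility, the central pair and all pairs of the transcript are complementary for $K_a$. So every answer is correct for the polyhedral cone $T_a:=\Lambda K_a$.

Put

$$z:=\Lambda(1,u,s),\qquad y:=\eta^2\beta e'+2\eta^{-3/2}b+\eta^{-3}e''.$$

Since $\Lambda^Ty=\eta^2(\beta,\nabla\varphi(u),1)$, this pair is complementary for $T_a$. For $\bar z:=\Lambda(1,u,0)$ we have $\bar G(\bar z)=M(u)+\eta^{-3}e'e'^T$. Hence, by Lemma 2.4,

$$F_0(\bar z)-y=\eta^{3/2}Uu-\eta^2\beta e'+2\eta^{-3/2}(\Pi(M(u))e_0-b)=O(\zeta^{-4}\eta^{3/2}).$$

The maps $F_0$ and $W$ are $O(\eta^{-3})$-Lipschitz, and $\|z-\bar z\|=O(\eta^5)$. Lemma 2.1 therefore gives $\|W(\bar z)-(G^*,c^*)\|=O(\zeta^{-4}\eta^{3/2})$. A second use of Lemma 2.4 finishes the proof. □

**Theorem 5.1.** *There is an absolute constant $C_1>1$ with the following property. If $L\ge1$ and $\varepsilon\le C_1^{-L^2}$, every deterministic algorithm using fewer than $L$ forward solves fails to return an $\varepsilon$-solution on some instance with $n=4$, $G^0\succeq0$ and polyhedral $T$.*

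*Proof.* Take $\varphi(u):=u_2^2/u_1$ for $u_1>0$, and write $u=(\alpha,\alpha\xi)$. Then

$$\nabla\varphi(u)=(-\xi^2,2\xi),\qquad D(u,u')=\alpha(\xi-\xi')^2 .$$

Put $\theta:=1/(4C_*)$, $\delta_j:=\theta^j$, $r_0:=1$ and $r_j:=\delta_j^4r_{j-1}$. We use the norms

$$\|v\|_{r,\xi}^2:=r^2v_1^2+(v_2-\xi v_1)^2,\qquad(\|p\|^*_{r,\xi})^2=(p_1+\xi p_2)^2/r^2+p_2^2 .$$

The root has center $(2,0)$, $s=0$, norm $\|\cdot\|_{1,0}$ and radius one. Inductively, a cell $o$ of depth $j-1$ with parameters $(\alpha,\xi)$ has radius $\delta_{j-1}r_{j-1}$ and norm $\|\cdot\|_{r_{j-1},\xi'}$, where $|\xi'-\xi|\le r_{j-1}$. Split it with $r=r_j$, $\delta=\delta_j$, the norm $\|\cdot\|_{r_j,\xi}$, and the points with parameters

$$(\alpha,\xi),\qquad(\alpha,\xi+r_j),\qquad(\alpha+\delta_{j-1}/4,\xi).$$

All centers have $2\le\alpha\le3$ and $0\le\xi\le1/3$.

The distances in (S1) are at most $3r_j$. In (S2) the bound on $r$ is clear, and $v:=u-u^o$ satisfies $|v_1|\le\delta_{j-1}/4+5\delta_j$ and $|v_2-\xi v_1|\le4r_j$. Thus

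$$\|v\|_o\le2r_{j-1}|v_1|+4r_j\le\rho_o .$$

Also $\|\cdot\|_\diamond\le3\|\cdot\|_o$, which gives $\|p-p^o\|_o^*\le12r_j\le\rho_o$. Finally $A_{12}=A_{31}=0$ and $|A_{23}|=\delta_{j-1}r_j^2/4=C_*\delta_jr_j^2$, so (S3) holds.

Take $M^0:=I_2$ and $Uu:=(-u_1/2,\eta u_2)$. Then

$$M(u)=\begin{bmatrix}1-u_1&\eta u_2\\ \eta u_2&1\end{bmatrix},\qquad b(u)=(\eta^2\xi^2,\eta\xi).$$

Condition (E) holds with $\zeta=1$; the central pairs are bounded because they lie in the sets $Z(1)$ and $Y(1)$ of the root. Since $M^0\succeq e_0e_0^T$, the matrix $G^0$ in (5.5) is positive semidefinite.

Let $\eta$ be a sufficiently small absolute multiple of $r_L^2$. By Proposition 5.2, the solutions for the children $(1,0)$ and $(2,0)$ are at least $\eta r_L/2$ apart. One output cannot be an $\varepsilon$-solution for both if $4\varepsilon R<\eta r_L$. Since $R=O(\eta^{-3})$ and $r_L=\theta^{2L(L+1)}$, the theorem follows. □

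With an indefinite estimate, the adversary can use a new spectral scale at every step and keep $\delta$ constant.

**Theorem 5.2.** *There is an absolute constant $C_2>1$ with the following property. If $L\ge1$ and $\varepsilon\le C_2^{-L}$, every deterministic algorithm using fewer than $L$ forward solves fails to return an $\varepsilon$-solution on some instance with $n=2L+3$ and polyhedral $T$.*

*Proof.* Put $\delta:=10^{-6}/C_*$, $\theta:=\delta^3/2$, $r_j:=\theta^j$ and $h_j:=r_j^2$. For $u\in\mathbb R^L$ let $v_i:=2^{-i}u_i/r_i$. On the set $\|v\|<1$ define

$$d_l(u):=1+h_l-\sum_{i=1}^L\frac{h_i}{h_l+h_i}v_i^2,\qquad\varphi(u):=\sum_{l=1}^L\frac{4^{-l}h_l}{d_l(u)} .$$

Each $d_l$ is positive and concave, so $\varphi$ is convex.

All cells carry the standard norm, and those of depth $j$ have radius $\delta r_j$. The root has $u=0$ and $s=0$. Centers of depth $j$ will satisfy

$$u_i=0\quad(i>j),\qquad\nu_l:=1-\sum_{i\le l}v_i^2\in[4^{-l},2\cdot4^{-l}]\quad(0\le l\le j). \tag{5.6}$$

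Let $o$ have depth $j-1$, and put $B:=4^j\nu_{j-1}\in[4,8]$. Let $u(t)$ be $u^o$ with its $j$th coordinate replaced by $r_jt$. Split $o$ with $r=r_j$ and

$$u^i:=u(t_i),\qquad t_i:=\sqrt{B-2}+(i-1)/12,\qquad i=1,2,3 .$$

Since $B-2\le t_i^2\le B-1$, property (5.6) is preserved.

We verify (S1) and (S2). For $0\le t\le t_3$ we have $|u_i|\le3r_i$. Moreover $d_l\ge\nu_{l-1}/2$ for $l\le j$, and $d_l\ge\nu_j$ for $l>j$. Thus $d_l\ge4^{-\min(l,j)}$, and

$$\sum_l4^{-l}d_l^{-2}\le2\cdot4^j,\qquad\sum_l4^{-l}d_l^{-3}\le2\cdot16^j .$$

We also have

$$|\partial_id_l|\le6\cdot4^{-i}/r_i,\qquad h_l|\partial_jd_l|\le6\cdot4^{-j}r_j,\qquad h_l|\partial_j^2d_l|\le2\cdot4^{-j}.$$

It follows that $|\partial_i\partial_j\varphi|\le144(4\theta)^{j-i}$ for $i<j$, that $|\partial_j^2\varphi|\le148$, and that $\partial_i\partial_j\varphi=0$ for $i>j$. Hence $\|p^i-p^o\|\le300\,t_ir_j\le10^3r_j$. This gives (S1), and (S2) follows from the choice of $\theta$.

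For (S3), put $\phi(t):=\varphi(u(t))/r_j^2$. Each of its $L$ terms is a power series in $t$ with nonnegative coefficients. The term $l=j$ is $1/(\alpha-t^2/2)$, where

$$\alpha:=4^jd_j(u^o)\le4^j\Big(h_j+\nu_{j-1}+\sum_{i<j}\theta^{2(j-i)}v_i^2\Big)\le10 .$$

Its $t^4$ coefficient shows that $\phi'''(t)\ge6t/10^3$. As $t_1\ge\sqrt2$,

$$\frac{|A_{12}+A_{23}+A_{31}|}{r_j^2}=\frac{|\phi'(t_1)-2\phi'(t_2)+\phi'(t_3)|}{12}\ge\frac{6\sqrt2}{12^3\cdot10^3}>C_*\delta .$$

Now let $M(u)$ be the matrix of Lemma 2.4, of order $2L+1$, with

$$N=\begin{bmatrix}-1&w^T\\ w&-\operatorname{diag}(h_i)\end{bmatrix},\qquad w_i:=2^{-i}u_i=r_iv_i,\qquad\gamma_l:=2^{-l}.$$

Thus $Uu=(0,w,0)$. At a center of depth $L$, scaling by $\operatorname{diag}(1,r_1,\dots,r_L)$ shows that $-N\succeq(1-\|v\|)h_LI$. So we may take $\zeta:=4^{-L}h_L/2$. The vectors of Lemma 2.4 are

$$k_l=\frac1{d_l(u)}\Big(1,\ \big(w_i/(h_l+h_i)\big)_i\Big).$$

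This gives $2U^Tb=\eta^2\nabla\varphi(u)$, and (E) holds.

At the children of a cell of depth $L-1$, the last coordinate of $b$ is $\eta2^Lh_L/(\alpha-t_i^2/2)$. Its values for $i=1$ and $i=3$ differ by at least $\eta h_L/500$. Let $\eta$ be a sufficiently small absolute multiple of $\zeta^{10}$. By Proposition 5.2, the two corresponding solutions are at least $\eta h_L/1000$ apart. The algorithm fails on one of them if $2000\,\varepsilon R<\eta h_L$. Since $R=O(\eta^{-3})$ and $\ln(1/(\eta h_L))=O(L)$, the theorem follows. □

Each hard cone $T$ is the cone of feasible directions at $x^0$ of the polyhedron $x^0+T$, so it comes from a problem of the form (1.1). Taking the largest admissible $L$ in Theorems 5.1 and 5.2 proves part (iii) of Theorem 1.1.
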